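# The Minimax Relative Error of Combining Independent Biometric Matchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for combining biometric matchers can be judged by the ratio of its error to the Bayes error. We find the best worst-case value of this ratio for $M$ independent matchers and $n$ training samples per class. We assume that the score densities on $[0,1]$ have $p$ bounded derivatives, and that the genuine and impostor densities of each matcher overlap by at least $q$. The ratio is asymptotically the volume of a weighted Hamming ball, with upper and lower bounds uniform in $M$ and in the error costs. For equal costs, a bounded ratio requires $q^{-(1+o(1))M(p+1)/p}$ samples, even though independence is known. A product of histograms attains the bound. A product of Parzen estimates with windows of the usual order $n^{-1/(2p+1)}$ does not.

## 1 Introduction

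A multimodal verification system receives $M$ matching scores and must accept or reject a claimed identity. When the scores are independent within each class, the class densities can be learned one coordinate at a time. Tulyakov and Govindaraju [1] showed for two matchers that this gives the mean integrated squared error (MISE) its one-dimensional order $n^{-2p/(2p+1)}$. They suggested that the benefit might grow with more matchers.

Their simulations measure a different quantity, the *relative added error*. This is the excess over the Bayes error, divided by the Bayes error. It is a natural measure, since matchers are combined in order to make errors very rare. But a bound on MISE says little about it once the Bayes error is small. How small can training make the relative added error, and does the Parzen product achieve this?

We answer both questions in the worst case over smooth densities on $[0,1]$ with overlap at least $q$. The answer is simplest for equal costs and $q=1/2$. The best ratio of learned error to Bayes error is then, up to the corrections in Theorem 1,

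$$\binom M0+\binom M1+\dots+\binom Mk,\qquad k=\left\lfloor\frac{p+1}{p}\cdot\frac{M}{\log_2 n}\right\rfloor .$$

Thus the ratio moves in steps, through the orders $1,M,M^2,\dots$, as the training set shrinks. The first step occurs while $n$ is still exponential in $M$.

The reason is that training cannot establish that an impostor density is much below $n^{-p/(p+1)}$. The Bayes rule may accept on one conclusive score. A learned rule has to wait for $k+1$ of them, and the sum counts the score patterns that it rejects.

## 2 Previous Work

The usual guarantees for trained combinations are additive. They include the estimate of [1], density estimation that adapts to an unknown independence structure [2], excess risk bounds for plug-in classifiers [3], and Neyman–Pearson inequalities for naive Bayes models [4]. Such bounds do not determine the relative error when the Bayes error is below their remainder terms. For independent binary experts, Berend and Kontorovich [5] give exponential error bounds, including bounds for estimated weights. Kontorovich and Avital [6] give sharper bounds for known distributions. Neither work determines the best ratio of learned to Bayes error.

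Minimizing the worst such ratio is the competitive minimax criterion of Feder and Merhav [7]. Limiting the influence of each score goes back to Huber's robust test [8], and jumps in the sample complexity of robust testing were recently found in [9]. In those two works the nominal distributions are given. The level $n^{-p/(p+1)}$ is known from estimation in regions of low density; see Patschkowski and Rohde [10]. Hall and Kang [11] showed, for fixed densities, that classification and density estimation can require different windows.

To state our problem, let $F$ and $G$ be the densities of genuine and impostor score vectors. We absorb the priors and costs into one known number $\lambda$. Exchanging the classes if needed, we take $0<\lambda\le1$. The risk of accepting on a set $D$, and the Bayes risk, are

$$R(D)=\lambda\int_{D^c}F+\int_DG,\qquad R^*=\int\min(\lambda F,G).$$

**Definition 1.** *Fix an integer $p\ge1$, a bound $L$, and $0<q<1$. A system of $M$ matchers is admissible if $F(\mathbf x)=\prod_jf_j(x_j)$ and $G(\mathbf x)=\prod_jg_j(x_j)$, where*

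- *$f_j,g_j$ are $p$ times differentiable densities on $[0,1]$;*
- *these densities and their $p$-th derivatives are bounded in absolute value by $L$;*
- *$\int\min(f_j,g_j)\ge q$ for every $j$.*

*The minimax ratio is*

$$\Gamma(n,M,\lambda)=\inf_{\hat D}\ \sup_{(F,G)\ \mathrm{admissible}}\frac{E\,R(\hat D)}{R^*}.$$

*The infimum is over all methods, possibly randomized, trained on $n$ vectors from $F$ and $n$ vectors from $G$, all independent.*

So $\Gamma-1$ is the minimax relative added error. The overlap condition says that each matcher alone errs with probability at least $q/2$ under equal priors. Without such a condition $R^*$ could be zero.

Our main contribution is the evaluation of $\Gamma$ (Section 3). We then compare it with the Parzen product (Section 4) and with what is possible without independence (Section 5). Randomly placed bumps and constants added to histogram counts are classical devices. The new point is that the losses they cause can be computed multiplicatively, and agree.

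## 3 Combining Independent Matchers with Small Relative Error

For a set $S$ of matchers, let $F_{-S},G_{-S}$ be the products over $j\notin S$. The inequality $\min(uf,vg)\ge\min(u,v)\min(f,g)$ gives the familiar bound (compare [6])

$$R^*\ge q^{|S|}\int\min(\lambda F_{-S},G_{-S}).\tag{1}$$

In particular $R^*\ge\rho$, where $\rho=\lambda q^M$. For real $k\ge0$ put

$$\theta=\frac{1-q}{q},\qquad V(M,k)=\sum_{0\le i\le k}\binom Mi\theta^i,\qquad \kappa=\frac{p+1}{p}\cdot\frac{\log(1/\rho)}{\log n}.$$

We have $V=1$ for $k<1$ and $V=q^{-M}$ for $k\ge M$. The ratio $q^{-M}$ is guaranteed by rejecting every claim.

Fix $C^\infty$ densities $\varphi_0,\varphi_1$ on the line, supported in $I=[1/8,1/4]$ and $J=[1/2,3/4]$ respectively. Let $L_0=L_0(p)\ge1$ bound them and their $p$-th derivatives. We assume $L\ge L_0$ throughout.

Fix also a number $a\ge1$. The letter $C$ denotes constants depending only on $p,L,q,a$. In Sections 3.1 and 3.2, $n$ is large in terms of these four parameters only. Set

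$$m=\lceil(\log n)^{a+1}\rceil,\qquad\eta=1/m,\qquad H=\lceil n^{1/(p+1)}\rceil,\qquad\varepsilon=C_1\frac{\log\log n}{\log n},$$

where $C_1$ is a sufficiently large constant.

### 3.1 Lower Bound for All Combination Methods

**The densities.** Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[0,1]$, and zero outside $(-1,2)$. Divide $J$ into $H$ equal blocks, and each block into $m$ cells of width $w=1/(4Hm)$. For each matcher $j$ and block $l$, select one cell uniformly and independently. Let $z_{jl}$ be its left endpoint. Define

$$f_j=q\varphi_0+(1-q)\varphi_1,\qquad g_j(x)=(1-\sigma)\varphi_0(x)+\delta\sum_{l=1}^H\psi\Big(\frac{x-z_{jl}}w\Big),\tag{2}$$

where

$$\delta=\frac{w^p}{3\max(1,\|\psi^{(p)}\|_\infty)},\qquad\sigma=\delta Hw\int\psi\le\eta .$$

The bumps avoid $I$, and at most three are nonzero at any point. Hence their sum and its $p$-th derivative are bounded by 1. Since $1-\sigma\ge q$, every selection gives an admissible system.

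The bumps of one matcher cover a length of at most $3wH\le\eta$. Consider the rule which accepts when some $x_j$ lies in $J$ and $g_j(x_j)=0$. It accepts impostors with probability zero. Hence, for every selection,

$$R^*\le\lambda(q+L\eta)^M\le\rho\,e^{C\eta M}.\tag{3}$$

**The information in the training set.** Regard $g_j$ as a mixture of $H+1$ components. Tell the method which component produced each impostor training score; this can only help it.

Call a block *unseen* for matcher $j$ if its bump produced no training score. Let $U_j$ be the union of the unseen blocks. One bump has mass at most $w^{p+1}\le\eta/n$. Each block is therefore unseen with probability at least $1-\eta$, and

$$E\int_{U_j}\varphi_1\ge1-\eta.\tag{4}$$

The law of the component labels does not depend on the selection. Given the scores and labels, the selected cell of an unseen block is thus still uniform, and the selections of different matchers are still independent. So the conditional mean of $G$ is $G^\circ=\prod_jg_j^\circ$, with

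$$g_j^\circ\ge(1-\sigma)\varphi_0+\delta\eta\,\mathbf 1_{U_j}\ge(1-\eta)\varphi_0+\delta'\varphi_1\mathbf 1_{U_j},\qquad\delta'=\delta\eta/L .$$

The risk is affine in $G$, and $F$ is fixed. The conditional expected risk of any method is therefore at least $\int\min(\lambda F,G^\circ)$.

**Counting the patterns.** For a set $S$ of $i$ matchers, consider the region where $x_j\in U_j$ for $j\in S$ and $x_j\in I$ for $j\notin S$. These regions are disjoint. Write $\Phi_S=\prod_{j\in S}\varphi_1(x_j)\prod_{j\notin S}\varphi_0(x_j)$. On the region of $S$,

$$\lambda F=\rho\,\theta^i\Phi_S,\qquad G^\circ\ge(1-\eta)^M(\delta')^i\,\Phi_S .$$

Our choice of parameters gives

$$\log(\theta/\delta')\le\frac p{p+1}\log n+C\log\log n\le(1+\varepsilon)\frac p{p+1}\log n .$$

Hence $(\delta')^i\ge\rho\theta^i$ whenever $i\le(1-\varepsilon)\kappa$. By (4) and the independence of the $U_j$, the expected integral of $\Phi_S$ over its region is at least $(1-\eta)^M$.

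Summing over these $S$ shows that the risk, averaged over selections and training sets, is at least $(1-\eta)^{2M}\rho\,V(M,(1-\varepsilon)\kappa)$. Some selection has at least the average risk. With (3) we obtain

$$\Gamma\ge e^{-C\eta M}\,V\big(M,(1-\varepsilon)\kappa\big).\tag{5}$$

### 3.2 Upper Bound for a Product of Histograms

Divide $[0,1]$ into $N=m^2H$ equal bins, and put $\nu=12m^2\log n$. On a bin containing $Z$ genuine training scores of matcher $j$, set

$$\hat f_j=\frac Nn(Z+\nu).$$

Define $\hat g_j$ in the same way from the impostor scores. The method accepts when

$$\lambda\prod_j\hat f_j(x_j)>\prod_j\hat g_j(x_j).\tag{6}$$

The added count raises each histogram by $\gamma=N\nu/n$. Since $H^{p+1}\ge n$,

$$H^{-p}\le\gamma\le n^{-p/(p+1)}(\log n)^C.$$

We treat separately the effects of sampling, of binning, and of the added constant.

**Sampling.** Let $\tilde f_j=E\hat f_j$, which is the bin average of $f_j$ plus $\gamma$. Define $\tilde g_j$ likewise, and let $\tilde F,\tilde G$ be the products. Let $W_j$ be the maximum over all bins of $\hat f_j/\tilde f_j$, $\hat g_j/\tilde g_j$ and their reciprocals. Put $W=\prod_jW_j\ge1$.

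Rule (6) is constant on products of bins. Its risk is therefore unchanged by bin averaging, and can only increase when $F,G$ are replaced by $\tilde F,\tilde G$. Where it rejects we have $\lambda\tilde F\le W^2\tilde G$. Where it accepts we have $\tilde G\le W^2\lambda\tilde F$. Thus

$$R(\hat D)\le W^2\int\min(\lambda\tilde F,\tilde G).$$

For a count $Z$ with mean $\mu$, Bernstein's inequality gives

$$P\big(|Z-\mu|>\eta(\mu+\nu)\big)\le2e^{-\eta^2(\mu+\nu)/3}\le2n^{-4}.$$

If none of the $2N$ counts of matcher $j$ deviates this much, then $W_j\le(1-\eta)^{-1}$. In all cases $W_j\le(n+\nu)/\nu\le n$. As $N\le n$, it follows that

$$EW_j^2\le(1-\eta)^{-2}+4/n\le1+C\eta.$$

The matchers are independent in the training set too, so the $W_j$ are independent. Therefore

$$E\,R(\hat D)\le e^{C\eta M}\int\min(\lambda\tilde F,\tilde G).\tag{7}$$

Note that (7) has no additive failure probability, which could have exceeded $R^*$.

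**Binning.** Put $\gamma'=(2L+1)\gamma$, $f_j^+=f_j+\gamma'$ and $g_j^+=g_j+\gamma'$. We claim that for all $u,v\ge0$,

$$\int\min(u\tilde f_j,v\tilde g_j)\le(1+C\eta)\int\min(uf_j^+,vg_j^+).\tag{8}$$

Group the bins into $H$ intervals of length $1/H$. On each interval, $f_j$ differs from a Taylor polynomial $P$ of degree less than $p$ by at most $LH^{-p}\le L\gamma$. Call a point of the interval *exceptional* if $P$ is nonconstant and has a complex root within distance $\eta/H$ of that point. The exceptional points of all the intervals have total length at most $2p\eta$.

Suppose $x$ is not exceptional and $y$ is in the same bin. Then $|y-x|\le\eta^2/H$, so $|y-\zeta|\le(1+\eta)|x-\zeta|$ for every root $\zeta$ of a nonconstant $P$. Factoring $P$ gives $|P(y)|\le(1+\eta)^p|P(x)|$, and this also holds for constant $P$. Hence

$$f_j(y)\le(1+\eta)^p\big(f_j(x)+L\gamma\big)+L\gamma .$$

Averaging over $y$ and adding $\gamma$ gives $\tilde f_j(x)\le(1+\eta)^pf_j^+(x)$. The same argument applies to $g_j$.

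The two exceptional sets contribute at most $4p\eta(L+1)\min(u,v)$ to the left side of (8). The integral on the right is at least $q\min(u,v)$. This proves (8).

Now apply (8) to one coordinate at a time, with $u,v$ collecting $\lambda$ and the factors from the other coordinates. With $F^+=\prod f_j^+$ and $G^+=\prod g_j^+$, we get

$$\int\min(\lambda\tilde F,\tilde G)\le e^{C\eta M}\int\min(\lambda F^+,G^+).\tag{9}$$

**The added constant.** Put $\beta=2\gamma'/\eta$ and $\alpha=1-q+\beta$. For large $n$ we have $\gamma'\le\beta\le\eta$. Define the disjoint sets

$$A_j=\{g_j<\gamma'/\eta,\ g_j\le f_j\},\qquad B_j=\{f_j<\gamma'/\eta,\ f_j<g_j\}.$$

Outside them, $f_j^+\le(1+\eta)f_j$ and $g_j^+\le(1+\eta)g_j$. Since $\int(f_j-g_j)_+=\int(g_j-f_j)_+\le1-q$, we also have

$$\int_{A_j}g_j^+\le\beta,\qquad\int_{A_j}f_j^+\le\alpha,\qquad\int_{B_j}f_j^+\le\beta,\qquad\int_{B_j}g_j^+\le\alpha.\tag{10}$$

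Partition the score space according to $S=\{j:x_j\in A_j\}$ and $T=\{j:x_j\in B_j\}$. Let $Q(S,T)$ be the integral of $\min(\lambda F^+,G^+)$ over the corresponding part. Write $s=|S|$, $t=|T|$ and $k=(1+\varepsilon)\kappa$.

First consider the parts with $s,t\le k$. Integrate over the coordinates in $S\cup T$, using (10) and the fact that the integral of a minimum is at most the minimum of the integrals:

$$Q(S,T)\le(1+\eta)^M\int\min\big(\alpha^s\beta^t\lambda F_{-(S\cup T)},\ \beta^s\alpha^tG_{-(S\cup T)}\big).$$

For nonnegative numbers,

$$\min(xu,yv)+\min(yu,xv)\le(x+y)\min(u,v).$$

Pairing $(S,T)$ with $(T,S)$ and applying (1) therefore gives

$$Q(S,T)+Q(T,S)\le(1+\eta)^M\,\frac{\alpha^s\beta^t+\beta^s\alpha^t}{q^{s+t}}\,R^*.$$

Sum over ordered pairs and divide by two. Since $\alpha/q=\theta(1+\beta/(1-q))$,

$$\begin{aligned}\sum_{s,t\le k}Q(S,T)&\le(1+\eta)^M\Big(1+\frac\beta q\Big)^MR^*\sum_{s\le k}\binom Ms\Big(\frac\alpha q\Big)^s\\&\le e^{C\eta M}\,V(M,k)\,R^*.\end{aligned}\tag{11}$$

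On the remaining parts, bound the minimum by $G^+$ if $s>k$, and by $F^+$ if $t>k$. By (10), these parts together contribute at most

$$2(1+\gamma')^M\sum_{i>k}\binom Mi\beta^i .$$

For $i>k$ we have $i>\kappa\ge M\log(1/q)/\log n$. Hence $\binom Mi\le(eM/i)^i\le(C\log n)^i$. Also $\beta\le n^{-p/(p+1)}(\log n)^C$. If $C_1$ is large enough, then

$$\binom Mi\beta^i\le\Big(\eta\,n^{-\frac{p}{(p+1)(1+\varepsilon)}}\Big)^i\le\eta^i\,n^{-p\kappa/(p+1)}=\eta^i\rho\le\eta^iR^*.$$

The remaining parts thus contribute at most $4\eta(1+\eta)^MR^*$. Combining this with (7), (9) and (11), and using $V\ge1$, we obtain

$$E\,R(\hat D)\le e^{C\eta M}\,V\big(M,(1+\varepsilon)\kappa\big)\,R^*.\tag{12}$$

For large $n$ we have $C\eta\le(\log n)^{-a}$. Estimates (5) and (12) now establish our main result.

**Theorem 1.** *Fix an integer $p\ge1$, $L\ge L_0(p)$, $0<q<1$ and $a\ge1$. There are $C_1$ and $n_0$, depending only on these parameters, such that for all $n\ge n_0$, all $M\ge1$ and all $0<\lambda\le1$,*

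$$e^{-M/(\log n)^a}\,V\big(M,(1-\varepsilon)\kappa\big)\ \le\ \Gamma(n,M,\lambda)\ \le\ e^{M/(\log n)^a}\,V\big(M,(1+\varepsilon)\kappa\big),$$

*where $\varepsilon=C_1\log\log n/\log n$. The histogram rule (6) achieves the upper bound without knowing $q$ or $L$.*

The zeros of the densities (2) are not essential. Mixing all densities with a small common amount of the uniform density preserves admissibility. For given $n,M,\lambda$, this changes the expected risks of all methods by an arbitrarily small amount. So $\Gamma$ is the same if the densities are required to be positive.

### 3.3 Asymptotic Properties of the Minimax Ratio

We use Theorem 1 with $a=2$, keeping $p,L,q$ fixed. First let $M$ be fixed and let false acceptances become costly, with $\lambda=n^{-\tau}$. Then $\kappa\to\tau(p+1)/p$ and the exponential factors tend to 1. Since $V(M,\cdot)$ is constant between integers, the two bounds have the same limit.

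**Corollary 1.** *If $M$ is fixed, $\tau>0$, and $\tau(p+1)/p$ is not an integer, then*

$$\lim_{n\to\infty}\Gamma(n,M,n^{-\tau})=V\Big(M,\frac{p+1}p\,\tau\Big).$$

Next let $\lambda=1$ and let $M$ grow. If $\kappa$ stays bounded, then $M=O(\log n)$, and the exponential factors again tend to 1. For a fixed integer $k$ we have $V(M,k)\sim(\theta M)^k/k!$. This gives (i) below. Part (ii) follows by taking the limit of $\kappa$ slightly below and slightly above 1, because $\Gamma$ is nonincreasing in $n$.

If instead $n\to\infty$ and $M/\log n\to\infty$, both integers $k=\lfloor(1\pm\varepsilon)\kappa\rfloor$ are asymptotic to $\kappa$, and $M/k$ has order $\log n$. The bounds

$$(\theta M/k)^k\le V(M,k)\le\big(e\max(1,\theta)M/k\big)^k$$

give $\log V\sim\kappa\log\log n$. Also $M/(\log n)^2=o(\kappa)$, which gives (iii).

**Corollary 2.** *Let $\lambda=1$ and $M\to\infty$.*

*(i) If $\kappa$ tends to a limit in $(k,k+1)$ for an integer $k\ge0$, then $\Gamma\sim(\theta M)^k/k!$.*

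*(ii) For every fixed $b>0$, the least $n$ with $\Gamma-1\le b$ is $q^{-(1+o(1))M(p+1)/p}$.*

*(iii) If $n\to\infty$ and $M/\log n\to\infty$, then*

$$\log\Gamma\sim\frac{p+1}p\cdot\frac{\log\log n}{\log n}\cdot M\log\frac1q .$$

In particular, no training size polynomial in $M$ keeps the worst-case relative added error bounded, however large the fixed smoothness $p$ is.

## 4 Example with Parzen Kernel Estimates

The product method of [1] is rule (6) with Parzen estimates in place of our histograms. Let the kernel $K$ be Gaussian, or compactly supported and of bounded variation with $\int K=1$. Kernels of higher order are allowed. Let the windows $h$ be deterministic and of order $n^{-r}$, where $0<r<1/(p+1)$. The MISE rate in [1] corresponds to $r=1/(2p+1)$.

Fix $M$ and $\tau>0$ with $\tau/(pr)$ not an integer, and let $\lambda=n^{-\tau}$. Choose $r'>r$ so close to $r$ that $r+pr'<1$, and that $ipr'<\tau$ for every integer $0\le i<\tau/(pr)$.

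Use the densities (2) with $H=\lceil n^{r'}\rceil$, selecting the first cell of every block. Admissibility and (3) did not depend on the choice of $H$, so $R^*\le(1+o(1))\rho$.

Near a fixed interior point $x$ of $J$, the density $g_j$ agrees with a periodic function $g_{\rm per}$. Its period is $\ell=1/(4H)=o(h)$, and its mean is

$$\mu=\delta\eta\int\psi=n^{-pr'+o(1)}.$$

The function $g_{\rm per}-\mu$ has a primitive bounded by $\mu\ell$. Integration by parts against the scaled kernel gives

$$E\hat g_j(x)=\mu+O(\mu\ell/h)+o(\mu)=(1+o(1))\mu.$$

The term $o(\mu)$ covers the Gaussian tail outside a fixed neighbourhood of $x$. The same calculation with $|K|$ bounds the variance by $O(\mu/(nh))$. This is $o(\mu^2)$, since $r+pr'<1$. Hence $\hat g_j(x)/\mu\to1$ in probability.

Also $g_j\to\varphi_0$ uniformly, $h\to0$ and $nh\to\infty$. The usual bias and variance bounds therefore give $\hat g_j(x)\to\varphi_0(x)$ and $\hat f_j(x)\to f_j(x)$ in probability at every fixed $x$.

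Now fix $\mathbf x$ with $F(\mathbf x)>0$ and exactly $i<\tau/(pr)$ coordinates in $J$. In probability, the left side of (6) has order $n^{-\tau}$. The right side is positive and has order $\mu^i=n^{-ipr'+o(1)}$. So $\mathbf x$ is rejected with probability tending to 1. By dominated convergence, false rejections alone contribute at least

$$\lambda\Big(\sum_{i<\tau/(pr)}\binom Mi(1-q)^iq^{M-i}-o(1)\Big)$$

to the expected risk. Division by $R^*$ yields the following statement.

**Theorem 2.** *Fix $M$, $\tau>0$ and $0<r<1/(p+1)$, with $\tau/(pr)$ not an integer, and let $\lambda=n^{-\tau}$. For the Parzen product with a kernel as above and deterministic windows of order $n^{-r}$, there is a sequence of admissible systems on which*

$$\liminf_{n\to\infty}\frac{E\,R(\hat D)}{R^*}\ge V\Big(M,\frac\tau{pr}\Big).$$

For the usual window the radius is $\tau(2p+1)/p$, compared with the optimal $\tau(p+1)/p$. Thus, for $p/(2p+1)<\tau<p/(p+1)$, the worst-case relative added error of the Parzen product is at least $M\theta-o(1)$. That of the histogram rule tends to zero.

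## 5 Example with Dependent Matching Scores

We now remove the independence assumption. Fix $M$ and consider all densities $F,G$ on $[0,1]^M$ whose partial derivatives of orders $0,\dots,p$ are bounded by a sufficiently large constant. We keep two properties of admissible systems: each pair of marginals has overlap at least $q$, and $\int\min(F,G)\ge q^M$. Let $\Gamma_{\rm dep}$ be the minimax ratio over this class. Rejecting every claim shows that $\Gamma_{\rm dep}\le q^{-M}$.

Let $\lambda=n^{-\tau}$ with $\tau>p/(p+M)$, and keep $F$ as in (2). Put $H=\lceil n^{1/(p+M)}\rceil$. Divide $[1/8,7/8]^M$, which contains the support of $F$, into $H^M$ equal cubic blocks. Divide each block into $m^M$ cells of side $w=3/(4Hm)$. Independently in each block $l$, select a uniformly random cell, with lower corner $\mathbf z_l$. Put

$$G(\mathbf x)=(1-\sigma)\prod_j\varphi_0(x_j)+w^p\sum_l\prod_j\psi\Big(\frac{x_j-z_{l,j}}w\Big),$$

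where $\sigma=O(w^p)$ makes the integral equal to 1. The derivatives up to order $p$ are bounded uniformly in $n$. The overlap conditions hold once $1-\sigma\ge q$.

The bumps cover a volume of $O(\eta^M)$. Accepting exactly where $G=0$ therefore gives $R^*\le\lambda(q^M+o(1))$.

Each bump has mass $O(w^{p+M})=o(1/n)$, so each block is unseen with probability $1-o(1)$. As in Section 3.1, on an unseen block the conditional mean of $G$ satisfies

$$G^\circ\ge w^p\eta^M=n^{-p/(p+M)-o(1)}.$$

For large $n$ this exceeds $\lambda\|F\|_\infty$. Hence every method has average risk at least $E\int\min(\lambda F,G^\circ)\ge\lambda(1-o(1))$. We arrive at the last result.

**Theorem 3.** *For fixed $M$ and $\tau>p/(p+M)$, we have $\Gamma_{\rm dep}(n,M,n^{-\tau})\to q^{-M}$. In the worst case over this class, no method is asymptotically better than rejecting every claim.*

With independence, Corollary 1 gives the limit 1 for $\tau<p/(p+1)$. Training continues to beat rejection for all $\tau<Mp/(p+1)$. So the range of cost exponents in which training helps grows linearly in $M$ with independence, and has length at most $p/(p+M)$ without it. This gives a precise form of the suggestion in [1] about additional matchers. Figure 1 shows a case with two matchers.

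| Range of $\tau$ | Best method, independent scores | Parzen product, $h\asymp n^{-1/5}$ | Best method, dependence allowed |
|---|---|---|---|
| $(1/2,\,2/3)$ | 0 | at least 2 | 3 |
| $(2/3,\,4/5)$ | 2 | at least 2 | 3 |
| $(4/5,\,4/3)$ | 2 | at least 3 | 3 |
| $(4/3,\,\infty)$ | 3 | at least 3 | 3 |

**Fig. 1.** Limiting worst-case relative added error for $M=2$, $p=2$, $q=1/2$ and $\lambda=n^{-\tau}$, excluding values where $3\tau/2$ or $5\tau/2$ is an integer.

## 6 Conclusion

For independent matchers with smooth, overlapping densities on a bounded interval, the minimax ratio of learned to Bayes risk is governed by the weighted Hamming volume $V(M,\kappa)$. A product of histograms with about $n^{1/(p+1)}$ bins attains it. This method tolerates more unequal costs than the Parzen product with the usual window. Even so, with equal costs, every method needs exponentially many samples in $M$ to keep its worst-case relative added error bounded.

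The results concern independent training vectors and densities that may be very small in places. They do not rule out faster learning in narrower families. We have not determined the ratio inside the narrow transitions between steps, and Theorem 2 does not cover windows chosen from the data.
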